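# Testing general high-dimensional hypotheses with oracle power: the price of an unknown design

Claude

*Autonomous unpublished manuscript*

## Abstract

We test an arbitrary hypothesis about an $s$-sparse regression vector when the covariance of the $p$ covariates is unknown and too large to estimate. The benchmark is an oracle that observes the vector in Gaussian noise of known covariance. Whatever size and power the oracle achieves with $N$ observations, we achieve up to $\epsilon$ with $(1+\epsilon)N+C\sqrt N\,s\log(p\vee n)$ observations. This holds for every null set and every set of alternatives, and neither term can be reduced in general. We also show that for every sparsity up to order $n/\log(p\vee n)$, a problem that the oracle solves with sufficiently high confidence can be solved with only a fraction $\epsilon$ more data. For the sup-norm alternatives of Zhu and Bradic, this gives the optimal separation radius with its exact leading constant. The errors need only three moments, and the tests extend to logistic regression without sparsity of the inverse information matrix.

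*Keywords:* composite hypothesis, unknown covariance, power function, comparison of experiments, sparse regression

# 1 Introduction

Many questions about a high-dimensional regression concern the whole coefficient vector $\beta_*\in\mathbb R^p$: how many entries are non-zero, how small these can be, or how large the norm is. Each has the form
$$H_0:\beta_*\in\mathcal B_0\quad\text{vs}\quad H_1:\beta_*\notin\mathcal B_0 .\tag{1.1}$$
Zhu and Bradic (2017) constructed a test for an arbitrary closed set $\mathcal B_0$. For the linear model with sub-Gaussian design and errors, their Theorems 1 and 2 give asymptotically exact size, and power tending to one at sup-norm distance $\gg n^{-1/4}$ from $\mathcal B_0$. They assume $\|\beta_*\|_0=o(n^{1/4}/\sqrt{\log p})$ and $\log p=o(n^{1/8})$.

A radius that serves all null sets is dictated by the hardest one. We ask for the power that is available for the hypothesis at hand.

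**Example 1.1 (Maximin power).** Given $\mathcal B_0$ and a set $\mathcal B_1$ of alternatives, find a test of size $\alpha$ whose smallest power on $\mathcal B_1$ is as large as possible.

**Example 1.2 (Separation in any distance).** Given $\mathcal B_0$ and a distance, such as $\ell_1$, $\ell_2$ or $\ell_\infty$, find a test of size $\alpha$ that has power $0.95$ as close to $\mathcal B_0$ as possible.

The answers depend on the design covariance $\Sigma$, which cannot be estimated in operator norm when $p\gg n$. We show that a test that does not know $\Sigma$ can match an oracle that knows it and observes $Z\sim\mathcal N(\beta_*,\sigma^2\Sigma^{-1}/N)$, as soon as
$$n\ge(1+\epsilon)N+C\sqrt N\,s\log(p\vee n).\tag{1.2}$$
Condition (1.2) contains no sparsity threshold. When $s\log(p\vee n)\ll\sqrt n$, an unknown design costs nothing to first order. Beyond that range, $n$ observations are still worth an order of $\{n/(s\log(p\vee n))\}^2$ oracle observations, for every testing problem.

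## 1.1 Related Work

The closest work is that of Javanmard and Lee (2020). They project a debiased Lasso onto an arbitrary null set and control the level for $s=o(\sqrt n/\log p)$ under Gaussian errors. Their power bound is stated in a sup-norm distance. Optimal rates with unknown $\Sigma$ are known, in various regimes, for particular hypotheses: linear functionals (Cai and Guo, 2017; Xie and Huang, 2026) and the sparsity level (Carpentier and Verzelen, 2021). For the null $\beta_*=0$, Ingster et al. (2010) and Arias-Castro et al. (2011) recover the Gaussian detection boundary under independent or weakly correlated covariates. I know of no earlier result that attains the power function of a known-covariance oracle for arbitrary hypotheses when $\Sigma$ is unknown and $p\gg n$.

Several ingredients are classical.

- Comparing experiments through Bayes risks goes back to Kraft (1955) and Le Cam (1964); see Torgersen (1991).
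- Localization by a pilot estimator is standard in asymptotic equivalence (Nussbaum, 1996).
- We use Gaussian interpolation (Talagrand, 2011). The analogy between revealing random coordinates and observing a Gaussian channel is discussed by El Alaoui and Montanari (2022).
- Our design condition is a restricted eigenvalue inequality of the kind proved by Raskutti et al. (2010).

The new step is to show that such an inequality, which concerns second moments of the *realized* design, transfers every power function. Because the comparison holds design by design, $\Sigma$ never has to be estimated.

## 1.2 Notations and organization of the paper

Throughout, $n\ge3$, $1\le s\le p$, and
$$\mathcal S=\{\beta\in\mathbb R^p:\|\beta\|_0\le s\},\qquad L=s\log(p\vee n).$$
Null sets are taken inside $\mathcal S$. This loses nothing, since intersecting with $\mathcal S$ only increases distances to the null. A test is a measurable function with values in $[0,1]$, giving the probability of rejection. We write $\|x\|_{\psi_2}=\sup_{\|v\|_2=1}\sup_{k\ge1}k^{-1/2}(\mathbb E|v^\top x|^k)^{1/k}$ and $d_\infty$ for sup-norm distance. For a bounded set $\mathcal T$, $w(\mathcal T)$ is its Gaussian width and $\operatorname{rad}(\mathcal T)=\sup_{v\in\mathcal T}\|v\|_2$.

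Section 2 defines the benchmark. Section 3 treats the linear model, Section 4 the general method and Section 5 logistic regression. Proofs are in the Supplementary Materials.

# 2 The Gaussian oracle and power bands

For $\Gamma\succeq0$, let $G(\Gamma)$ be the experiment that observes $\mathcal N(\Gamma^{1/2}\beta,\mathbb I_p)$. For invertible $\Gamma$ this amounts to observing $Z\sim\mathcal N(\beta,\Gamma^{-1})$. If $J$ is the information in one observation, the *oracle with $N$ observations* is $G(NJ)$. Its tests may depend on $J$.

A *band* is a pair of functions $\underline\pi,\overline\pi:\mathcal S\to[0,1]$. A test $\psi$ *meets the band up to $\epsilon$* if
$$\underline\pi(\beta)-\epsilon\le\mathbb E_\beta\psi\le\overline\pi(\beta)+\epsilon\qquad\text{for all }\beta\in\mathcal S.\tag{2.1}$$
It *meets* the band if this holds with $\epsilon=0$. A *chain* is a finite sequence of bands along which $\underline\pi$ is non-decreasing and $\overline\pi$ is non-increasing. The length of the chain will not enter any bound. A single band with $\underline\pi=\overline\pi$ prescribes an entire power function.

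## 2.1 Example 1.1 (continued)

For $k=0,\dots,n$, let band $k$ require rejection probability exactly $\alpha$ on $\mathcal B_0$ and at least $k/n$ on $\mathcal B_1$. The constant test meets band $0$. The last band that the oracle can meet gives its maximin power to within $1/n$. For level at most $\alpha$, take $\underline\pi=0$ on $\mathcal B_0$.

## 2.2 Example 1.2 (continued)

Keep the requirement on $\mathcal B_0$. Let band $k$ require power $0.95$ at distance at least $\varrho_k$, for a finite grid $\infty=\varrho_0>\varrho_1>\cdots$.

# 3 Oracle power: the case of linear model

We observe $n$ independent copies of $(x,y)$, where $y=x^\top\beta_*+\varepsilon$ and $\beta_*\in\mathcal S$.

**Assumption 1.** *The variables $x$ and $\varepsilon$ are independent and centered. For a constant $\kappa\ge2$, the variance $\sigma^2$ of $\varepsilon$ and the eigenvalues of $\Sigma=\mathbb Exx^\top$ lie in $[1/\kappa,\kappa]$. Moreover, $\|x\|_{\psi_2}\le\kappa$ and $\mathbb E|\varepsilon|^3\le\kappa$.*

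These are the distributional conditions of Zhu and Bradic (2017, Theorem 1), with sub-Gaussian errors relaxed to three moments. Put $J=\Sigma/\sigma^2$.

## 3.1 Construction of the test

A small fraction of the sample gives a Dantzig selector $\hat\beta$ (Candès and Tao, 2007) and a slight overestimate of $\sigma$. We standardize the residuals of the remaining observations and condition on their design. We then use the most demanding band that can be met near $\hat\beta$ simultaneously for all noise laws obeying given moment bounds. Section 4.1 gives the details. The test depends on the hypotheses, $s$, $\kappa$, $\epsilon$ and the sample sizes, but not on the laws of $x$ and $\varepsilon$.

## 3.2 Theoretical properties

In this section $\epsilon\in(0,1)$ is arbitrary, and $C$ depends only on $\epsilon$ and $\kappa$.

**Theorem 1.** *Let $N\ge1$ and $n\ge(1+\epsilon)N+C\sqrt N L$. For every chain there is a single test with the following property. Under every law of $(x,\varepsilon)$ satisfying Assumption 1, it meets up to $\epsilon$ each band of the chain that is met by some test in $G(NJ)$.*

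In Example 1.1, the test has rejection probability within $\epsilon$ of $\alpha$ at every point of $\mathcal B_0$. Up to $\epsilon+1/n$, it also has the oracle's maximin power at the true $\Sigma$ and $\sigma$. If $L=o(\sqrt n)$, letting $\epsilon\to0$ slowly allows $N=(1-o(1))n$.

For $L\gg\sqrt n$, Theorem 1 needs $N\ll n$. The next result retains nearly the whole sample in that range as well.

**Theorem 2.** *Let $n\ge CL$, $\alpha\in[0,1)$, $\mathcal B_0\subset\mathcal S$ and $\mathcal B_1\subset\dots\subset\mathcal B_k\subset\mathcal S$. There is a single test such that, under every law satisfying Assumption 1:*

*(i) its rejection probability is within $\epsilon$ of $\alpha$ at every point of $\mathcal B_0$;*

*(ii) its power is at least $1-\epsilon$ on each $\mathcal B_j$ that can be separated from $\mathcal B_0$ in $G((1-\epsilon)nJ)$ with both maximal error probabilities at most $\exp\{-C(1+L^2/n)\}$.*

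Let $\omega^2=\sigma^2\max_j(\Sigma^{-1})_{jj}$.

**Corollary 1.** *Let $n\ge CL$. For every $\mathcal B_0$ there is a test satisfying (i) whose power is at least $1-\epsilon$ whenever*
$$d_\infty(\beta_*,\mathcal B_0)\ge(1+\epsilon)\,\omega\,\frac{\sqrt{2\log p}+\sqrt{2\log s}}{\sqrt n}+C\Big(\frac1{\sqrt n}+\frac Ln\Big).\tag{3.1}$$

The conditions of Zhu and Bradic imply $L=o(n^{5/16})$, and the radius (3.1) is then $o(n^{-7/16})$ in place of $n^{-1/4}$. Their size conclusion now holds for all $L=o(n)$. For Gaussian errors, the *order* of (3.1) also follows from known debiasing bounds. The leading constant is smaller than in the power bound of Javanmard and Lee, which needs $2\sqrt{2\log p}$ when all coordinates are used.

## 3.3 Optimality

**Theorem 3.** *(a) Fix a law as in Assumption 1 with Gaussian errors, and let $N\ge(1+\epsilon)n+CL^2$. The power function on $\mathcal S$ of any test based on $n$ observations is uniformly within $\epsilon$ of that of a test in $G(NJ)$.*

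*(b) Let $n\to\infty$, $p\ge n$, $L\le n/2$, and $s\le p^\nu$ for a fixed $\nu<1/2$. There is $\varrho\ge(1-2\nu)L/(8n)$ with the following property. Any test of $\beta_{*,1}=0$ that has level $\alpha$ under all laws in Assumption 1 has power at most $\alpha+o(1)$ when $\beta_*=\varrho e_1$ and $(x,\varepsilon)$ is standard Gaussian.*

*(c) Let $s\to\infty$, $p\ge n$, $L=o(\sqrt n)$, and let $(x,\varepsilon)$ be standard Gaussian. Put $\varrho=(1-\epsilon)(\sqrt{2\log p}+\sqrt{2\log s})/\sqrt n$. For some $\mathcal B_0$, every test of $\mathcal B_0$ against $\{\beta\in\mathcal S:d_\infty(\beta,\mathcal B_0)\ge\varrho\}$ has maximal errors summing to at least $1-o(1)$.*

By (a), Theorem 1 is first-order optimal for *each* testing problem when the errors are Gaussian and $L=o(\sqrt n)$. This is so even among tests that know the law of the design.

Part (b) is the construction of Cai and Guo (2017), restated for tests. The oracle solves that problem with $N\asymp n^2/L^2$ observations, and with $n/2$ observations its errors are at most $e^{-cL^2/n}$. Hence neither the term $\sqrt NL$ in Theorem 1 nor the exponent $L^2/n$ in Theorem 2 can be lowered in order. Parts (b) and (c) show that the term $L/n$ and the leading constant in (3.1) are sharp.

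# 4 A general methodology

## 4.1 Construction of the test

The data are $n$ independent copies of $(x,y)$, from a law with parameter $\beta_*\in\mathcal S$ and an associated matrix $J$. Put $\lambda=\epsilon/20$, $n_0=\lceil\lambda n\rceil$ and $m=n-n_0$. Let $K\ge1$ be the constant in Assumption 2 below.

**Step 1: Localize.** From the first $n_0$ observations compute an estimator $\hat\beta\in\mathbb Q^p$. Set
$$\mathcal K=\{v:\|v\|_1\le K\sqrt{sL/n},\ \|v\|_2\le K\sqrt{L/n}\}.\tag{4.1}$$

**Step 2: Linearize.** From the same observations construct maps $a(x)\in\mathbb R^p$ and $U(x,y)\in\mathbb R$. Apply them to the other $m$ observations. This gives a matrix $A$ with rows $a_i^\top$ and a vector $U\in\mathbb R^m$. Let $\tilde A$ be $A$ with entries rounded to multiples of $1/n$.

**Step 3: Describe the possible laws.** Among laws on $\mathbb R^m$ with independent coordinates, define
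$$\mathcal P(\mu,\eta)=\{\|\mathbb EU-\mu\|_2\le\eta,\ \max_i\mathbb EU_i^2\le1,\ \max_i\mathbb E|U_i|^3\le2K\},$$
$$\mathcal Q(\mu,b)=\Big\{\|\mathbb EU-\mu\|_2^2\le b,\ \sum_i(\mathbb EU_i^2-1)_+^2\le b\Big\}.$$
There are two versions of the test.

- *Version I*, for Theorem 1. Put $\gamma^2=N/\{(1-\lambda)^6m\}$, $\eta=\lambda^5/(64K)$ and $\mathcal C(\beta)=\mathcal P(\gamma\tilde A(\beta-\hat\beta),\eta/2)$.
- *Version II*, for Theorem 2. Put $\gamma=1$, $b=C_0L^2/n$ with a large constant $C_0(\lambda,K)$, and $\mathcal C(\beta)=\mathcal Q(\tilde A(\beta-\hat\beta),b/4)$. Use the chain $\underline\pi_j=\mathbf 1_{\mathcal B_j}$, $\overline\pi_j=1-\mathbf 1_{\mathcal B_0}$.

**Step 4: Select a test.** Call a band *feasible* if some test $\psi$ on $\mathbb R^m$ satisfies
$$\underline\pi(\beta)-\lambda\le\mathbb E_P\psi\le\overline\pi(\beta)+\lambda\qquad\text{for all }\beta\in\mathcal S\cap(\hat\beta+\mathcal K),\ P\in\mathcal C(\beta).$$
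Choose such a $\psi$ for the last feasible band, or $\psi=0$ if there is none. Reject with probability $\psi(\gamma U)$ in Version I and $\alpha+(1-\alpha)\psi(U)$ in Version II.

The choice depends only on the countably valued pair $(\hat\beta,\tilde A)$, so the procedure is measurable. Version II obtains exact size by combining a randomized test with one of vanishing level, as in the power enhancement of Fan et al. (2015).

## 4.2 Theoretical properties

### 4.2.1 Comparison at a fixed design

In this subsection $A$ is any $m\times p$ matrix, $\Gamma\succeq0$, $\lambda\le1/4$, and $\mathcal K$ is any compact symmetric convex set. Sparsity plays no role. Let $I_q$ contain each of $1,\dots,m$ independently with probability $q$. Define
$$d_q(I)=\sup_{v\in\mathcal K}\Big\{v^\top\Gamma v-\frac1q\sum_{i\in I}(a_i^\top v)^2\Big\},\qquad\mathsf d(A,\Gamma)=\lambda\int_\lambda^1\log\mathbb E\,e^{d_q(I_q)/\lambda}\,dq .$$
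Both are non-negative. They measure how far random subsets of the rows fall short of supplying the information $\Gamma$ on $\mathcal K$.

**Theorem 4.** *(a) Let $\eta=\lambda^5/(64K)$. Suppose $\mathsf d(A,\Gamma)\le\lambda^2$, and $|a_i^\top v|\le\eta$ for all $i$ and all $v\in\mathcal K$. For every test $\phi$ in $G((1-\lambda)^4\Gamma)$ there is a test $\psi$ on $\mathbb R^m$ with*
$$|\mathbb E_P\psi-\mathbb E_h\phi|\le\lambda\qquad\text{for all }h\in\mathcal K,\ P\in\mathcal P(Ah,\eta).$$

*(b) Suppose $\mathsf d(A,\Gamma)\le b$, and $\sum_i\min\{(a_i^\top v)^2,(a_i^\top v)^4\}\le b$ for all $v\in\mathcal K$. Let $\mathcal H_0,\mathcal H_1\subset\mathcal K$ be separated in $G((1-\lambda)^4\Gamma)$ with both errors at most $\delta$. Then some test separates $\bigcup_{h\in\mathcal H_0}\mathcal Q(Ah,b)$ from $\bigcup_{h\in\mathcal H_1}\mathcal Q(Ah,b)$ with both errors at most $2\delta^{1/4}e^{2b/\lambda^2}$.*

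### 4.2.2 Size and power control

**Assumption 2.** *We have $J\succeq K^{-1}\mathbb I_p$ and $\|x\|_{\psi_2}\le K$. Put $h=\beta_*-\hat\beta$ and $u=x^\top h$. If $n\ge KL$, the first $n_0$ observations are such that, with probability at least $1-\lambda$, the following hold for a fresh $(x,y)$:*

*(i) $h$ belongs to the set $\mathcal K$ in (4.1);*

*(ii) $\|a(x)\|_{\psi_2}\le K$ and $\hat J:=\mathbb E\,a(x)a(x)^\top\succeq(1-\lambda)J$;*

*(iii) $|\mathbb E(U|x)-a(x)^\top h|\le Ku^2$, $\ \mathbb E(U^2|x)\le1+Ku^2$ and $\mathbb E(|U|^3|x)\le K(1+|u|^3)$.*

**Theorem 5.** *Under Assumption 2, Versions I and II satisfy the conclusions of Theorems 1 and 2, respectively, at the true parameter $\beta_*$. The constant $C$ depends only on $\epsilon$ and $K$.*

The oracle in this statement is the shift experiment on all of $\mathcal S$ with $J$ held fixed, even if $J$ depends on $\beta_*$.

# 5 Applications to logistic regression

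Let $\mathbb P(y=1|x)=g(x^\top\beta_*)$, where $g(t)=1/(1+e^{-t})$ and $\beta_*\in\mathcal S$. The Fisher information is $J=\mathbb E\,g'(x^\top\beta_*)xx^\top$. An intercept is allowed.

**Theorem 6.** *Suppose $\|x\|_{\psi_2}\le\kappa$ and $J\succeq\kappa^{-1}\mathbb I_p$. Then Assumption 2 holds with $K=K(\epsilon,\kappa)$. Hence the conclusions of Theorems 1 and 2 hold at $\beta_*$.*

Theorems 5 and 6 of Zhu and Bradic require $s=o(n^{1/4}/\log^{5/4}(p\vee n))$ and sparse rows of $J^{-1}$. Neither is needed here. For single coefficients, Cai et al. (2023) had already removed the second condition.

# 6 Conclusion and discussion

Theorems 1 and 2 turn any test in a Gaussian shift model into a regression test that adapts to the design. The loss is optimal in the worst case at every sparsity covered by Theorem 3(b). For Gaussian errors and $L=o(\sqrt n)$, the result is optimal for each hypothesis separately.

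The results have limitations. Step 4 is an infinite linear feasibility problem, and I claim no efficient algorithm. The tests need bounds on $s$ and $\kappa$. For $L\gg\sqrt n$, particular hypotheses may be easier than the theorems indicate. Finally, Assumption 2 concerns conditional means, so it does not cover every loss allowed by the high-level conditions of Zhu and Bradic.

# Supplementary Materials

We first prove the general theorems and then the results for the two models. Lemma 1 is proved in Appendix C. Appendix D collects Lemmas 2–4.

# A Proof of results in Section 4

## A.1 Proof of Theorem 4

Round each $U_i$, independently and without bias, to one of the two nearest points of $\lambda\mathbb Z$. Means are unchanged and second moments grow by at most $\lambda^2/4$. In part (a), third absolute moments stay below $4K$. A test of the rounded vector gives a test of $U$ by averaging. We may therefore work on a countable sample space.

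Consider finitely many admissible pairs $(h_j,P_j)$, and put $r_j=\mathbb E_{P_j}U-Ah_j$. Given $j$, draw $U\sim P_j$ and, independently, $Z_t$ from $G(t\Gamma)$ at $h_j$. For $S\subset\{1,\dots,m\}$ with complement $I$, let $W=(U_S,Z_t)$.

We trade Gaussian information for coordinates of $U$. For $\tau\in[0,1-\lambda]$, let $S$ contain each index independently with probability $\tau$. Put $q=1-\tau$ and $t=(1-\lambda)^3(q-\lambda)$. At $\tau=0$, $W$ is the oracle's observation. At $\tau=1-\lambda$, it is a subvector of $U$. For differentiable functions $F_S(t)$, differentiating the weights $\tau^{|S|}q^{|I|}$ gives
$$\frac d{d\tau}\mathbb EF_S(t)=\mathbb E\Big[\frac1q\sum_{i\in I}\{F_{S\cup\{i\}}(t)-F_S(t)\}-(1-\lambda)^3F_S'(t)\Big].\tag{A.1}$$

### Part (a)

Give $j$ an arbitrary prior and attach arbitrary labels $\xi_j\in\{-1,1\}$. By Lemma 2 it suffices to show
$$\mathbb E\big(\mathbb E[\xi_j|Z_{(1-\lambda)^4}]\big)_+\le\mathbb E\big(\mathbb E[\xi_j|U]\big)_++\lambda.\tag{A.2}$$
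Let $\chi(f)=\lambda\log(1+e^{f/\lambda})$. Then
$$f_+\le\chi(f)\le f_++\lambda\log2,\qquad0<\chi''\le\frac1{4\lambda},\qquad|(\log\chi'')'|\le\frac1\lambda.\tag{A.3}$$
Put $f=\mathbb E[\xi_j|W]$ and $F_S(t)=\mathbb E\chi(f)$.

**Step 1: the Gaussian term.** Let $v=\mathbb E[(\xi_j-f)h_j|W]$ and $\bar r=\mathbb E[(\xi_j-f)r_j|W]$. We have $\mathbb E[|\xi_j-f|\,|W]=1-f^2\le1$. Since $\mathcal K$ is symmetric and convex, it follows that $v\in\mathcal K$ and $\|\bar r\|_2\le\eta$. Lemma 3, applied conditionally on $U_S$, gives
$$F_S'(t)=\tfrac12\mathbb E[\chi''(f)\,v^\top\Gamma v].\tag{A.4}$$

**Step 2: the gain from one coordinate.** Fix $i\in I$ and condition on $W$. Let $\Delta=\mathbb E[\xi_j|W,U_i]-f$, so that $\mathbb E\Delta=0$ and $|\Delta|\le2$. Given $j$, the variable $U_i$ is independent of $W$. Hence
$$c:=\mathbb E[\Delta U_i]=\mathbb E[(\xi_j-f)U_i]=a_i^\top v+\bar r_i,\qquad|c|\le2\eta.$$
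By (A.3), $\chi''(f+z)\ge(1-\lambda)\chi''(f)$ for $|z|\le\lambda^2$. Integrating twice,
$$\chi(f+\Delta)-\chi(f)-\chi'(f)\Delta\ge(1-\lambda)\chi''(f)\max_{|z|\le\lambda^2}(z\Delta-z^2/2).$$
Choose $z=cU_i\mathbf 1\{|cU_i|\le\lambda^2\}$. Then
$$\mathbb E(z\Delta-z^2/2)\ge c^2-\frac{2\,\mathbb E|cU_i|^3}{\lambda^4}-\frac{c^2}2\Big(1+\frac{\lambda^2}4\Big)\ge\frac{c^2}2\Big(1-\frac{\lambda^2}4-\frac{32K\eta}{\lambda^4}\Big)\ge\frac{(1-\lambda)c^2}2 .$$
Also $c^2\ge(1-\lambda)(a_i^\top v)^2-\bar r_i^2/\lambda$. Averaging over $W$,
$$F_{S\cup\{i\}}(t)-F_S(t)\ge\tfrac12\mathbb E\big[\chi''(f)\{(1-\lambda)^3(a_i^\top v)^2-\bar r_i^2/\lambda\}\big].\tag{A.5}$$

**Step 3: integration.** The same vector $v\in\mathcal K$ appears in (A.4) and, for every $i\in I$, in (A.5). Thus (A.1) and $q\ge\lambda$ give
$$\frac d{d\tau}\mathbb EF_S(t)\ge-\frac1{8\lambda}\{\mathbb Ed_q(I_q)+\eta^2/\lambda^2\}.$$
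By Jensen's inequality, $\int_\lambda^1\mathbb Ed_q(I_q)\,dq\le\mathsf d(A,\Gamma)\le\lambda^2$. So $\mathbb EF_S(t)$ decreases by at most $\lambda/4$ along the path. By convexity, its final value is at most $\mathbb E\chi(\mathbb E[\xi_j|U])$. Now (A.3) and $\log2+1/4<1$ give (A.2).

### Part (b)

We may assume that both sets are non-empty. Put a finitely supported prior on the pairs belonging to each hypothesis. Let $p_0,p_1$ be the resulting densities of $W$, and now let $F_S(t)=\int\sqrt{p_0p_1}\le1$.

**Step 1: the two terms of (A.1).** Where $p_0p_1>0$, let $v$ and $\bar r$ be half the differences between the two posterior means of $h_j$ and of $r_j$. Let $\bar e_i$ be the average of the two posterior means of $(\mathbb E_{P_j}U_i^2-1)_+$, computed before rounding. By convexity, $v\in\mathcal K$, $\|\bar r\|_2^2\le b$ and $\|\bar e\|_2^2\le b$. Lemma 3 gives
$$F_S'(t)=-\tfrac12\int\sqrt{p_0p_1}\,v^\top\Gamma v.\tag{A.6}$$

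Fix $i\in I$. Let $\nu_0,\nu_1$ be the two conditional laws of $U_i$ given $W$, with affinity $\rho_i=\sum_u\sqrt{\nu_0(u)\nu_1(u)}$. Factor $\nu_1-\nu_0=(\sqrt{\nu_1}-\sqrt{\nu_0})(\sqrt{\nu_1}+\sqrt{\nu_0})$. By Cauchy–Schwarz,
$$(\mathbb E_{\nu_1}U_i-\mathbb E_{\nu_0}U_i)^2\le4(1-\rho_i)(\mathbb E_{\nu_0}U_i^2+\mathbb E_{\nu_1}U_i^2).$$
With $z_i=a_i^\top v$, this yields
$$2(1-\rho_i)\ge\frac{(z_i+\bar r_i)^2}{(1+\lambda)(1+\bar e_i)}\ge(1-\lambda)^2\frac{z_i^2}{1+\bar e_i}-\frac{\bar r_i^2}\lambda .$$
For $e\ge0$ we have $z^2/(1+e)\ge z^2-z^2\min(e,1)\ge z^2-\min(z^2,z^4)-e^2$. Therefore
$$\sum_{i\in I}(1-\rho_i)\ge\frac{(1-\lambda)^3}2\sum_{i\in I}z_i^2-\frac b\lambda.\tag{A.7}$$

**Step 2: integration.** Let $\rho(\tau)=\mathbb EF_S(t)$ and $D=-\log\rho\ge0$. Note that $\rho>0$, because $S=\emptyset$ has positive probability. Since $F_S-F_{S\cup\{i\}}=\int\sqrt{p_0p_1}(1-\rho_i)$, relations (A.1), (A.6) and (A.7) give
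$$\rho'\le\tfrac12\mathbb E[F_S\,d_q(I)]+b\rho/\lambda^2 .$$
Jensen's inequality under the weights $F_S/\rho$, together with $F_S\le1$, gives
$$\mathbb E[F_S\,d_q(I)]/\rho\le\lambda\log\mathbb Ee^{d_q(I_q)/\lambda}+\lambda D.$$
By Grönwall's inequality,
$$D(1-\lambda)\ge e^{-\lambda/2}D(0)-\mathsf d(A,\Gamma)/2-b/\lambda^2\ge D(0)/2-2b/\lambda^2 .$$
If $\phi$ is the oracle's test, Cauchy–Schwarz gives $\rho(0)\le(\mathbb E_0\phi)^{1/2}+(\mathbb E_1(1-\phi))^{1/2}\le2\sqrt\delta$.

Revealing more coordinates cannot increase the affinity. So the two mixture laws of $U$ have affinity at most $2\delta^{1/4}e^{2b/\lambda^2}$, and this bounds the smallest sum of their two error probabilities. The minimax theorem gives the required test for every finite family of pairs. Compactness, as in Lemma 2, extends it to all pairs. $\square$

## A.2 Proof of Theorem 5

Condition on a first subsample for which Assumption 2(i)–(iii) hold. Put $\zeta=L/\sqrt n$ and $\Gamma=(1-\lambda)^2\gamma^2mJ$.

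**Lemma 1.** *There is $C_1(\lambda,K)$ such that, if $\gamma\le1$ and $n\ge C_1L$, the following hold together with probability at least $1-\lambda$:*

*(i) $|x_i^\top v|\vee|a_i^\top v|\le C_1\zeta$ for all $i$ and all $v\in\mathcal K$;*

*(ii) $\sum_i(x_i^\top h)^4\le C_1\zeta^2$;*

*(iii) $\mathsf d(\gamma A,\Gamma)\le C_1\gamma^2\zeta^2$;*

*(iv) $\sum_i\min\{(a_i^\top v)^2,(a_i^\top v)^4\}\le C_1\zeta^2$ for all $v\in\mathcal K$.*

Condition also on a design in this event. The $U_i$ are then independent. For $C$ large, $n\ge(K\vee C_1)L$ and $m\ge(1-2\lambda)n$. Moreover,
$$\|(A-\tilde A)v\|_2\le\|v\|_1/\sqrt n\le K\zeta\qquad(v\in\mathcal K).\tag{A.8}$$

**Version I.** We have $(1-\lambda)^7m\ge(1-9\lambda)n\ge n/(1+\epsilon)\ge N$, so $\gamma^2\le1-\lambda$. Also $\gamma^2\le2N/n$, and hence
$$\gamma\zeta\le\sqrt{2N}\,L/n\le\sqrt2/C,$$
which can be made as small as we please. By Assumption 2(iii) and Lemma 1(i)–(ii),
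$$\|\mathbb E\gamma U-\gamma Ah\|_2^2\le K^2C_1\gamma^2\zeta^2,$$
$$\mathbb E(\gamma U_i)^2\le1-\lambda+K(C_1\gamma\zeta)^2,\qquad\mathbb E|\gamma U_i|^3\le K+K(C_1\gamma\zeta)^3 .$$
With (A.8), for $C$ large the law of $\gamma U$ belongs to $\mathcal C(\beta_*)$. In addition, $\mathcal C(\beta)\subset\mathcal P(\gamma A(\beta-\hat\beta),\eta)$ for all $\beta\in\hat\beta+\mathcal K$.

By Lemma 1(i) and (iii), Theorem 4(a) applies to $\gamma A$, and $(1-\lambda)^4\Gamma=NJ$. Translating by $\hat\beta$, we see that any band met in $G(NJ)$ is feasible. The selected band is at least as demanding. So the conditional rejection probability satisfies the given band at $\beta_*$ up to $\lambda$. The excluded events have total probability at most $2\lambda$, and $3\lambda<\epsilon$.

**Version II.** Take $C_0$ large. By Assumption 2(iii), Lemma 1(ii) and (A.8), the law of $U$ belongs to $\mathcal C(\beta_*)$. Likewise $\mathcal C(\beta)\subset\mathcal Q(A(\beta-\hat\beta),b)$ for $\beta\in\hat\beta+\mathcal K$. Under the null, the selected $\psi$ therefore has conditional mean at most $\lambda$. This proves (i).

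By Lemma 1(iii)–(iv), Theorem 4(b) applies, and $(1-\lambda)^4\Gamma\succeq(1-\epsilon)nJ$. For $\delta=\exp\{-C(1+\zeta^2)\}$ with $C$ large, $2\delta^{1/4}e^{2b/\lambda^2}\le\lambda$. Thus band $j$ is feasible whenever $\mathcal B_j$ is as in (ii). The power on $\mathcal B_j$ is then at least $1-3\lambda$. $\square$

# B Proof of results for Linear Model and Logistic Model

In B.1 and B.4, the constants $c$ and $C'$ depend only on $\kappa$ and may change from line to line.

## B.1 Proof of Theorems 1 and 2

By Theorem 5 it suffices to verify Assumption 2. Let $X_0,Y_0,\varepsilon_0$ refer to the first subsample. Let $\hat\beta$ minimize $\|\beta\|_1$ subject to
$$\|X_0^\top(Y_0-X_0\beta)\|_\infty\le C'\sqrt{n_0L/s}.$$
Put $\lambda'=\lambda/(2\kappa)$. If $n\ge KL$ with $K$ large, the following three events hold together with probability at least $1-\lambda$.

1. $|\|\varepsilon_0\|_2^2/n_0-\sigma^2|\le\lambda'/2$. This is the law of large numbers, which is uniform under the third moment bound.
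2. The vector $\beta_*$ satisfies the constraint. Indeed, given $\varepsilon_0$, each entry of $X_0^\top\varepsilon_0$ has sub-Gaussian norm at most $C'\|\varepsilon_0\|_2$.
3. $\|X_0v\|_2\ge\sqrt{n_0/\kappa}\,\|v\|_2-C'\sqrt{L/s}\,\|v\|_1$ for all $v$. This is Lemma 4(a) for the $\ell_1$ ball, with $t^2=\log n$.

On these events $\|\hat\beta\|_1\le\|\beta_*\|_1$, so $\|h\|_1\le2\sqrt s\|h\|_2$. Consequently
$$cn_0\|h\|_2^2\le\|X_0h\|_2^2\le\|X_0^\top X_0h\|_\infty\|h\|_1\le C'\sqrt{n_0L}\,\|h\|_2 .$$
Thus $\|h\|_2^2\le C'L/n_0$ and $\|X_0h\|_2^2\le C'L$. This gives (i), also after rounding $\hat\beta$ to multiples of $1/(np)$.

For $K$ large, $\hat\sigma^2=\|Y_0-X_0\hat\beta\|_2^2/n_0$, computed before rounding, is within $\lambda'$ of $\sigma^2$. So $\bar\sigma^2=\hat\sigma^2+\lambda'$ lies in $[\sigma^2,(1+\lambda)\sigma^2]$. Take
$$a(x)=x/\bar\sigma,\qquad U=(y-x^\top\hat\beta)/\bar\sigma=(u+\varepsilon)/\bar\sigma .$$
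Then $\hat J=\Sigma/\bar\sigma^2\succeq(1-\lambda)J$ and $\mathbb E(U|x)=a(x)^\top h$. Also $\mathbb E(U^2|x)\le1+\kappa u^2$ and $\mathbb E(|U|^3|x)\le C'(1+|u|^3)$. These give (ii) and (iii). $\square$

## B.2 Proof of Corollary 1

Apply Theorem 2 with $\epsilon/4$, and let $\delta$ be its error threshold. Put $N=(1-\epsilon/4)n$, $t_k=\sqrt{2\log k}$ and $z=\sqrt{2\log(2/\delta)}$. Then $z\le C(1+L/\sqrt n)$.

The oracle forms the set of all $\beta\in\mathcal S$ such that $\sqrt N|Z_j-\beta_j|/\omega$ is at most $t_s+z$ on the support of $\beta$, and at most $t_p+z$ off it. By a union bound, this set contains the true vector with probability at least $1-2e^{-z^2/2}=1-\delta$.

Two members of the set can differ only at a coordinate where one of them is non-zero. Its sup-norm diameter is therefore at most $\omega(t_p+t_s+2z)/\sqrt N$. Reject when the set misses $\mathcal B_0$. Both errors are then at most $\delta$ against alternatives farther than this diameter.

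As $\omega\in[1/\kappa,\kappa]$ is unknown, take a finite decreasing geometric grid $\omega_j$ with ratio $1+\epsilon/4$ covering this interval. Apply Theorem 2 to
$$\mathcal B_j=\{\beta\in\mathcal S:d_\infty(\beta,\mathcal B_0)>\omega_j(t_p+t_s+2z)/\sqrt N\}.$$
The smallest $\omega_j\ge\omega$ gives (3.1). $\square$

## B.3 Proof of Theorem 3

**(a)** Below, $C_1$ depends on $\epsilon$ and $\kappa$ but not on $C$. The oracle can simulate independent observations from $G(CL^2J)$ and $G((1+\epsilon)nJ)$. Let $\hat\beta$ keep the $s$ largest entries in absolute value of the first observation $Z$. Then $\|\hat\beta-\beta\|_1\le4s\|Z-\beta\|_\infty$. After rounding $\hat\beta$ to rationals, with probability at least $1-\epsilon/2$,
$$\|\hat\beta-\beta\|_1\le R:=C_1\{C\log(p\vee n)\}^{-1/2}.$$

Fix $\hat\beta$ and let $\mathcal K$ be the $\ell_1$ ball of radius $R$. Given the design $X$, the regression experiment is equivalent to $G(X^\top X/\sigma^2)$. By Lemma 4(a), on $\mathcal K$ we have $\|Xv\|_2/\sigma\le\sqrt{nv^\top Jv}+D$, where $\mathbb ED^2\le C_1/C$. Hence
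$$\|Xv\|_2^2/\sigma^2\le(1+\epsilon)nv^\top Jv+2D^2/\epsilon\qquad(v\in\mathcal K).$$
Take a labelled finite prior on $\hat\beta+\mathcal K$. Interpolate linearly between the two information matrices in Lemma 3, using the function $\chi$ of (A.3) with $\lambda=\epsilon/2$. As before, $v\in\mathcal K$. After averaging over $X$, the quantity $\mathbb Ef_+$ in the regression exceeds its value in $G((1+\epsilon)nJ)$ by at most
$$\lambda\log2+\frac{\mathbb ED^2}{4\lambda\epsilon}\le\frac\epsilon2$$
for $C$ large. By Lemma 2, a test of the second observation reproduces the given power function within $\epsilon/2$ on $\mathcal S\cap(\hat\beta+\mathcal K)$. Adding the failure probability of $\hat\beta$ proves (a).

**(b)** Put $r^2=s\log(p/s^2)/(8n)\le1/16$ and $\varrho=r^2/(1-r^2)$. Let $y=\varrho x_1+e$. Under the alternative $Q$, the vector $(x,e)$ is standard Gaussian.

Let $u\in\mathbb R^{p-1}$ equal $s^{-1/2}$ on a uniformly random set of size $s$, and zero elsewhere. Under $P_u$, keep the same centered Gaussian law except that
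$$\operatorname{Cov}(x_{-1},x_1)=\operatorname{Cov}(x_{-1},e)=ru.$$
The regression of $y$ on $x$ then has $\beta_1=0$, $\beta_{-1}=ru/(1-r^2)$ and $\sigma^2=1-\varrho$. So $P_u$ is a null law satisfying Assumption 1.

Let $u'$ be an independent copy of $u$, and let $H=su^\top u'$, which is hypergeometric. Gaussian integration and comparison of $H$ with a binomial variable give
$$1+\chi^2(\mathbb E_uP_u^{\otimes n}\,\|\,Q^{\otimes n})=\mathbb E(1-2r^2H/s)^{-n}\le\mathbb E(\sqrt p/s)^H\le\Big(1+\frac{\sqrt p}{p-1}\Big)^s\to1 .$$
The total variation distance therefore tends to zero.

**(c)** Let $\mathcal B_0$ consist of the vectors in $\mathcal S\cap\{0,\varrho\}^p$ with an even number of non-zero entries. Those with an odd number are at distance $\varrho$ from it. By (a), applied with an arbitrarily small tolerance, it suffices to treat an oracle with
$$\theta:=\varrho\sqrt N\le(1-\epsilon/2)(t_p+t_s).$$
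Let each coordinate equal $\varrho$ independently with probability $s/(2p)$. Then $\mathbb P(\beta\in\mathcal S)\to1$, and each parity has probability tending to $1/2$. With $\bar\Phi$ the Gaussian tail function, the Bayes error $e_0$ for one coordinate satisfies
$$pe_0=\min_t\{(p-s/2)\bar\Phi(t)+(s/2)\bar\Phi(\theta-t)\}\to\infty.$$
This holds because either $t\le(1-\epsilon/2)t_p$ or $\theta-t\le(1-\epsilon/2)t_s$. The posterior is a product measure, so the Bayes error for the parity is $\frac12\{1-(1-2e_0)^p\}\to\frac12$. $\square$

## B.4 Proof of Theorem 6

Since $t^2g'(t)\le1$, we have $\|\beta_*\|_2^2\le\kappa\beta_*^\top J\beta_*\le\kappa$. Let $\hat\beta$ minimize $\sum_{i\le n_0}\{y_i-g(x_i^\top\beta)\}^2$ over the points of $\mathcal S\cap n^{-1}\mathbb Z^p$ with $\|\beta\|_2^2\le\kappa$. There are at most $e^{C'L}$ such points, and one of them is within $\sqrt s/n$ of $\beta_*$.

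The excess squared loss of $\beta$ over $\beta_*$ is bounded by one in absolute value. Its mean is $\mathcal E(\beta)=\mathbb E\{g(x^\top\beta)-g(x^\top\beta_*)\}^2$, and its second moment is at most $4\mathcal E(\beta)$. Bernstein's inequality and a union bound give $\mathcal E(\hat\beta)\le C'L/n_0$ with probability at least $1-2/n$.

Let $B$ be the event $|x^\top\beta|\vee|x^\top\beta_*|>M$. The mean value theorem and Cauchy–Schwarz give
$$\mathcal E(\beta)\ge g'(M)^2\{\kappa^{-1}-C'\mathbb P(B)^{1/2}\}\|\beta-\beta_*\|_2^2\ge c\|\beta-\beta_*\|_2^2$$
for a large constant $M(\kappa)$. Hence $\|h\|_2^2\le C'L/n_0$. As $h$ is $2s$-sparse, (i) follows.

Put $\hat g=g(x^\top\hat\beta)$, $V=\hat g(1-\hat g)$ and $\lambda'=c\lambda$. Define
$$a(x)=\frac{Vx}{\sqrt{V+\lambda'}},\qquad U=\frac{y-\hat g}{\sqrt{V+\lambda'}} .$$
Then $\|a(x)\|_{\psi_2}\le\kappa$. Since $V^2/(V+\lambda')\ge V-\lambda'\ge g'(x^\top\beta_*)-|u|-\lambda'$,
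$$\hat J\succeq J-C'(\|h\|_2+\lambda')\mathbb I_p\succeq(1-\lambda)J$$
for $c$ small and $K$ large. This is (ii).

For (iii), note that $|U|\le1/\sqrt{\lambda'}$. Taylor's formula gives $|\mathbb E(U|x)-a(x)^\top h|\le u^2/\sqrt{\lambda'}$. Finally,
$$\mathbb E\{(y-\hat g)^2|x\}=V+\{g(x^\top\beta_*)-\hat g\}(1-2\hat g)\le V+|u|\le V+\lambda'+u^2/\lambda',$$
so that $\mathbb E(U^2|x)\le1+u^2/\lambda'^2$. $\square$

# C Proof of Lemma 1

Constants $C_2$ depend only on $\lambda$ and $K$. In each part we bound an expectation and then use Markov's inequality at level $\lambda/4$.

**(i)** The expected maximum of all $|x_{ij}|$ and $|a_{ij}|$ is at most $C_2\sqrt{L/s}$. Multiply by $\|v\|_1\le K\sqrt{sL/n}$.

**(ii)** The expectation is at most $C_2n\|h\|_2^4\le C_2\zeta^2$.

**(iii)** We have $w(\mathcal K)\le C_2\zeta$ and $\operatorname{rad}(\mathcal K)\le K\sqrt{L/n}$. Fix $q\in[\lambda,1]$. The rows $q^{-1/2}\mathbf 1\{i\in I_q\}a_i$ are independent, with second moment matrix $\hat J$ and sub-Gaussian norm at most $K/\sqrt\lambda$. By Lemma 4(a),
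$$D:=\sup_{v\in\mathcal K}\Big|q^{-1/2}\|A_{I_q}v\|_2-\sqrt{mv^\top\hat Jv}\Big|\le C_2(\zeta+T\sqrt{L/n}),$$
for a variable $T\ge0$ with $\mathbb P(T>t)\le2e^{-t^2}$. On $\mathcal K$,
$$(1-\lambda)^2mv^\top Jv\le(1-\lambda)mv^\top\hat Jv\le q^{-1}\|A_{I_q}v\|_2^2+D^2/\lambda .$$
Hence $d_q(I_q)/\lambda\le C_2\gamma^2(\zeta^2+T^2L/n)$ for the pair $(\gamma A,\Gamma)$.

For $0\le\theta\le1/2$ we have $\mathbb Ee^{\theta T^2}\le e^{4\theta}$. Since $L/n$ is small and at most $\zeta^2$, it follows that $\log\mathbb Ee^{d_q(I_q)/\lambda}\le C_2\gamma^2\zeta^2$, where the expectation is over both $A$ and $I_q$. Jensen's inequality gives $\mathbb E\,\mathsf d(\gamma A,\Gamma)\le C_2\gamma^2\zeta^2$.

**(iv)** Multiplying the rows by independent random signs leaves the sum unchanged, so we may assume that they are centered. Let
$$\mathcal U=\{u\in\mathbb R^m:\|u\|_2\le\zeta^{-1},\ \|u\|_{4/3}\le\zeta^{-1/2}\}.$$
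Then $w(\mathcal U)\le\zeta^{-1/2}(3n)^{1/4}$, while $\operatorname{rad}(\mathcal K)\le K\zeta^{1/2}n^{-1/4}$. By independence of the rows, the increments of $u^\top Av$ have sub-Gaussian norm at most $C_2\|uv^\top-u'v'^\top\|_F$. Lemma 4(b) gives $\mathbb E\sup_{\mathcal U\times\mathcal K}u^\top Av\le C_2$.

Suppose this supremum is at most $M$. The polar of $\mathcal U$ is the convex hull of the $\ell_2$ ball of radius $\zeta$ and the $\ell_4$ ball of radius $\zeta^{1/2}$. So each $Av$ with $v\in\mathcal K$ equals $z'+z''$, where $\|z'\|_2\le M\zeta$ and $\|z''\|_4\le M\zeta^{1/2}$. Considering the larger summand in each coordinate, the sum in (iv) is at most
$$4\|z'\|_2^2+16\|z''\|_4^4\le(4M^2+16M^4)\zeta^2.\qquad\square$$

# D Technical tools

**Lemma 2.** *Consider two experiments with the same index set, the second one dominated. For a finitely supported prior and labels $\xi_j\in\{-1,1\}$, let $f^{(1)}$ and $f^{(2)}$ be the posterior means of the label. Suppose that always $\mathbb Ef^{(1)}_+\le\mathbb Ef^{(2)}_++\epsilon$. Then every power function of the first experiment is uniformly within $\epsilon$ of a power function of the second.*

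*Proof.* Tests in the second experiment form a weak-star compact convex set on which each power is continuous. By the finite intersection property, it suffices to treat finitely many indices. If the claim failed for a test $\phi$, separation would give $b$ with $\|b\|_1=1$ and
$$\sum_jb_j\mathbb E_j\phi>\sup_\psi\sum_jb_j\mathbb E_j\psi+\epsilon .$$
Take prior $|b_j|$ and labels $\operatorname{sign}b_j$. The left side is at most $\mathbb Ef_+^{(1)}$ and the supremum equals $\mathbb Ef_+^{(2)}$, a contradiction. $\square$

**Lemma 3.** *Let $j$ have a finitely supported prior. Observe $Z$ from $G(\Gamma_t)$ at $h_j$, where $\Gamma_t=\Gamma_0+t\dot\Gamma\succeq0$ for $t\in[0,1]$. With $f=\mathbb E[\xi_j|Z]$ and $v=\mathbb E[(\xi_j-f)h_j|Z]$, every smooth $\chi$ satisfies*
$$\frac d{dt}\mathbb E\chi(f)=\tfrac12\mathbb E[\chi''(f)\,v^\top\dot\Gamma v].$$
*For two priors with marginal densities $p_0,p_1$, let $v$ be half the difference of the posterior means of $h_j$. Then*
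$$\frac d{dt}\int\sqrt{p_0p_1}=-\tfrac12\int\sqrt{p_0p_1}\,v^\top\dot\Gamma v.$$

*Proof.* Under $h=0$, the likelihood ratios are $\Lambda_j=\exp(g_j-h_j^\top\Gamma_th_j/2)$, where $(g_j)$ is centered Gaussian with covariances $h_j^\top\Gamma_th_k$. Gaussian interpolation gives
$$\frac d{dt}\mathbb E\Psi(\Lambda)=\tfrac12\sum_{j,k}h_j^\top\dot\Gamma h_k\,\mathbb E[\Lambda_j\Lambda_k\partial_{jk}\Psi(\Lambda)].$$
The first-order terms cancel against the derivative of the drift.

For the first identity, let $\mu$ be the prior, $M=\sum_j\mu_j\Lambda_j$ and $\Psi=M\chi(f)$. Then
$$\partial_{jk}\Psi=\chi''(f)\mu_j\mu_k(\xi_j-f)(\xi_k-f)/M.$$
For the second, let $M_l=\sum_j\mu_{lj}\Lambda_j$ and $\Psi=\sqrt{M_0M_1}$. Then $\partial_{jk}\Psi=-\Psi b_jb_k/4$, with $b_j=\mu_{1j}/M_1-\mu_{0j}/M_0$. Substitution gives both identities. The integrands are bounded by a multiple of $\sum_j\Lambda_j$, which justifies the differentiation. $\square$

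**Lemma 4 (quoted results).** *(a) Let $B$ have $m$ independent rows with sub-Gaussian norm at most $K$ and common second moment matrix $H\succeq K^{-1}\mathbb I_p$. For bounded $\mathcal T$ and $t\ge0$, with probability at least $1-2e^{-t^2}$,*
$$\sup_{v\in\mathcal T}\big|\|Bv\|_2-\sqrt{mv^\top Hv}\big|\le C(K)\{w(\mathcal T)+t\operatorname{rad}(\mathcal T)\}.$$

*(b) Let $Y_{u,v}$ be a centered process on a product $\mathcal U\times\mathcal T$ of bounded sets, with $\|Y_{u,v}-Y_{u',v'}\|_{\psi_2}\le K\|uv^\top-u'v'^\top\|_F$. Then, for a universal constant $C$,*
$$\mathbb E\sup Y_{u,v}\le CK\{w(\mathcal U)\operatorname{rad}(\mathcal T)+\operatorname{rad}(\mathcal U)w(\mathcal T)\}.$$

Part (a) is the matrix deviation inequality of Liaw et al. (2017), applied to $BH^{-1/2}$. Part (b) combines Talagrand's comparison inequality with Chevet's inequality (Vershynin, 2018, Sections 8.6–8.7).

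# References

Arias-Castro, E., Candès, E. J. and Plan, Y. (2011). Global testing under sparse alternatives: ANOVA, multiple comparisons and the higher criticism. *Ann. Statist.* 39.

Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Ann. Statist.* 45.

Cai, T. T., Guo, Z. and Ma, R. (2023). Statistical inference for high-dimensional generalized linear models with binary outcomes. *J. Amer. Statist. Assoc.* 118.

Candès, E. and Tao, T. (2007). The Dantzig selector: statistical estimation when $p$ is much larger than $n$. *Ann. Statist.* 35.

Carpentier, A. and Verzelen, N. (2021). Optimal sparsity testing in linear regression model. *Bernoulli* 27.

El Alaoui, A. and Montanari, A. (2022). An information-theoretic view of stochastic localization. *IEEE Trans. Inform. Theory* 68.

Fan, J., Liao, Y. and Yao, J. (2015). Power enhancement in high-dimensional cross-sectional tests. *Econometrica* 83.

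Ingster, Y. I., Tsybakov, A. B. and Verzelen, N. (2010). Detection boundary in sparse regression. *Electron. J. Statist.* 4.

Javanmard, A. and Lee, J. D. (2020). A flexible framework for hypothesis testing in high dimensions. *J. R. Stat. Soc. B* 82.

Kraft, C. (1955). Some conditions for consistency and uniform consistency of statistical procedures. *Univ. California Publ. Statist.* 2.

Le Cam, L. (1964). Sufficiency and approximate sufficiency. *Ann. Math. Statist.* 35.

Liaw, C., Mehrabian, A., Plan, Y. and Vershynin, R. (2017). A simple tool for bounding the deviation of random matrices on geometric sets. In *Geometric Aspects of Functional Analysis*, Springer.

Nussbaum, M. (1996). Asymptotic equivalence of density estimation and Gaussian white noise. *Ann. Statist.* 24.

Raskutti, G., Wainwright, M. J. and Yu, B. (2010). Restricted eigenvalue properties for correlated Gaussian designs. *J. Mach. Learn. Res.* 11.

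Talagrand, M. (2011). *Mean Field Models for Spin Glasses*, Vol. I. Springer.

Torgersen, E. (1991). *Comparison of Statistical Experiments*. Cambridge University Press.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Xie, J. and Huang, D. (2026). Linear functional testing with general loadings in sparse regression: separation rates and computational barriers. arXiv:2605.21360.

Zhu, Y. and Bradic, J. (2017). A projection pursuit framework for testing general high-dimensional hypothesis. arXiv:1705.01024.
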